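Claude

*Autonomous unpublished manuscript*

# The Complexity of Policy Iteration with Perturbations in Stochastic Shortest Path Problems

**Abstract**

We study policy iteration for stochastic shortest path problems with $n$ states, compact control sets, and costs of either sign, assuming that some policy terminates and that the optimal cost is finite. Bertsekas and Yu proved that the method converges when a vanishing perturbation is added to the cost per stage, and left its complexity open. We show that for each fixed $n$, the worst-case number of iterations needed to come within $\epsilon$ per stage of every proper policy is $(\log(1/\epsilon))^{n+o(1)}$. The upper bound is attained with a constant perturbation, and involves no contraction modulus, no smoothness, and no bound on the number of controls. The lower bound holds for every sequence of perturbations, even one tailored to the problem. Without perturbations the worst-case number is of order $1/\epsilon$, already for three states. Thus the perturbation, which was introduced to secure convergence, also yields an exponential speedup.

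## 1. INTRODUCTION

In a stochastic shortest path (SSP) problem we control a Markov chain with states $1,\ldots,n$ and a cost-free absorbing termination state $t$. Applying a control $u\in U(x)$ at state $x$ costs $g(x,u)\in\Re$ and leads to state $y$ with probability $p_{xy}(u)$. We wish to terminate at least expected total cost.

The classical theory [BeT91] requires that a policy which may fail to terminate have infinite cost from some state. Bertsekas and Yu [BeY16] replaced this requirement by finiteness of the optimal cost. Policy iteration (PI for short) may then oscillate. Their remedy is to evaluate the $k$th policy with a perturbation $\delta_k>0$ added to the cost of each stage. They proved that if $\delta_k\downarrow0$, the generated costs converge to the best cost achievable with terminating policies, and they posed the complexity of this algorithm as an open question.

The usual tools give little here. Bellman's operator need not be a contraction, expected termination times may be unbounded over the terminating policies, there may be infinitely many controls, and no optimal policy need exist. We will nevertheless show that the worst-case behavior follows a simple law. With the initial error normalized to 1, and the accuracy $\epsilon$ measured per stage, our results are as follows.

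(a) With the constant perturbation $\epsilon/2$, at most $\lceil3\log_2(4/\epsilon)\rceil^n$ iterations are needed on any problem.

(b) The exponent $n$ is optimal. There are problems on which *every* sequence of perturbations requires at least $\gamma_n\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)^n$ iterations, where $\gamma_n>0$ depends only on $n$.

(c) Without perturbations, the worst-case number of iterations is of order $1/\epsilon$ for every $n\ge3$, even under the classical assumptions.

The remainder of this section fixes notation, reviews earlier work, and gives the example behind (c). Section 2 proves (a) and derives convergence rates from it. Section 3 proves (b), and collects the three statements in Prop. 3.2.

### 1.1. Notation and Terminology

Vector inequalities are componentwise, $e$ is the vector of ones, and a prime denotes transposition. We write $\|\cdot\|$ for the sup-norm and $|\cdot|$ for the Euclidean norm.

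A *policy* $\mu$ assigns a control $\mu(x)\in U(x)$ to each state. We denote by $P_\mu$ the matrix with entries $p_{xy}(\mu(x))$, $x,y=1,\ldots,n$. For $J\in\Re^n$, let

$$H(x,u,J)=g(x,u)+\sum_{y=1}^np_{xy}(u)J(y),$$

$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J).$$

We call $J(x)-H(x,u,J)$ the *gain* of the control $u$ at $J$.

A policy $\mu$ is *proper* if $P_\mu^k\to0$. For a proper policy we write

$$G_\mu=(I-P_\mu)^{-1}=\sum_{k\ge0}P_\mu^k,\qquad N_\mu=G_\mu e.$$

Thus $N_\mu(x)$ is the expected number of stages to termination from $x$. The cost vector $J_\mu$ is the unique fixed point of $T_\mu$. When $\delta\ge0$ is added to the cost of each stage before termination, it becomes

$$J_{\mu,\delta}=J_\mu+\delta N_\mu .$$

Since $J_{\mu,\delta}=T_\mu J_{\mu,\delta}+\delta e$, we have

$$J-J_{\mu,\delta}=G_\mu\,(J-T_\mu J-\delta e),\qquad\forall\ J\in\Re^n. \tag{1.1}$$

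We denote by $J^*$ the optimal cost over all, possibly nonstationary, policies, with total cost defined as the upper limit of the expected finite horizon costs. We also define, componentwise,

$$\hat J=\inf_{\mu:\,\text{proper}}J_\mu,\qquad J^*_\delta=\inf_{\mu:\,\text{proper}}J_{\mu,\delta},\quad\delta>0.$$

### 1.2. Background and Motivation

We work under the assumptions of [BeY16].

**Weak SSP Conditions:**

(a) Each $U(x)$ is a compact metric space, on which the functions $p_{xy}(\cdot)$ are continuous and $g(x,\cdot)$ is lower semicontinuous.

(b) Some policy is proper.

(c) $J^*$ is real-valued.

We will use the following consequences ([BeY16], Props. 2.1 and 2.2). The vector $\hat J$ is real-valued and satisfies $\hat J=T\hat J$. For $\delta>0$, the vector $J^*_\delta$ is the unique solution of $J=TJ+\delta e$ in $\Re^n$, and $J_\delta^*\downarrow\hat J$ as $\delta\downarrow0$.

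The *perturbed PI algorithm* starts from a proper policy $\mu^0$ and iterates according to

$$V_k=J_{\mu^k,\delta_k},\qquad T_{\mu^{k+1}}V_k=TV_k. \tag{1.2}$$

Thus $\mu^{k+1}$ uses at each state a control of largest gain at $V_k$. Ties may be broken arbitrarily throughout the paper. *Standard PI* is the case $\delta_k\equiv0$.

We say that a proper policy $\nu$ is *$\epsilon$-accurate* if

$$J_\nu\le J_\mu+\epsilon N_\mu,\qquad\forall\ \mu:\text{proper}, \tag{1.3}$$

or equivalently $J_\nu\le J^*_\epsilon$. This means that no proper policy improves on $\nu$ by more than $\epsilon$ for each stage that it runs. If $\hat J$ is attained by a proper policy $\hat\mu$, then Eq. (1.3) gives $\|J_\nu-\hat J\|\le\epsilon\|N_{\hat\mu}\|$. Some reference to termination times is unavoidable: Prop. 3.1 will show that even for $n=1$, no fixed number of iterations reduces $\|J_{\mu^k}-\hat J\|$ by a factor of 5 on all problems.

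Earlier analyses of PI are of three kinds.

- Some bounds are proportional to an effective horizon. This may be $1/(1-\alpha)$ for a discount factor or contraction modulus $\alpha$, or the largest expected termination time of any policy; see [Ye11], [HMZ13], [Sch16], and recently [NaC26]. Under the weak conditions this horizon may be infinite.
- With at most $M$ controls per state there is the bound $O(M^n/n)$ of [MaS99], [HGD16]. Lower bounds exponential in $n$ are given in [Fea10], [HDJ12], and for deterministic problems in [ZhY26].
- PI can be analyzed as a form of Newton's method. This gives superlinear convergence under nonsingularity assumptions [PuB79], [SaR04], [BMZ09]. For monotone polynomial systems, Newton's method converges linearly after a problem-dependent number of steps [EKL10].

To our knowledge, no earlier bound for PI is polylogarithmic in the accuracy and uniform over all $n$-state problems. With finitely many controls, $\hat J$ can be computed in polynomial time by other means, such as linear programming [BBD18], [GuS20]. Our subject is the behavior of PI itself.

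The following example shows what can go wrong without a perturbation. Two states make a long series of small improvements, and these keep a third state from noticing a large one. This type of distraction underlies the lower bounds of Friedmann [Fri09] and Fearnley [Fea10].

**Example 1.1 (Slow Convergence of Standard PI with Three States)**

Let $K\ge1$ be an integer. For $x=1,2$ and $c=0,\ldots,K$, let

$$b_x(c)=\begin{cases}4K-2c+1&\text{if }c+x\text{ is odd},\\ 4K-2c&\text{otherwise.}\end{cases}$$

At state $x=1,2$, control $c$ costs $8^{-c}b_x(c)$, terminates with probability $8^{-c}$, and otherwise stays at $x$. One further control moves to state 3 at cost 1. At state 3 there are three controls, all of cost 0: move to 1, move to 2, or *wait*. Waiting terminates with probability $1/(6K)$ and otherwise stays at 3.

A policy that is not proper has a cycle of positive cost through state 3, so the assumptions of [BeT91] hold. It is optimal to move to 3 and wait. Hence $\hat J=J^*=(1,1,0)$, and the optimal policy has expected termination time at most $6K+1$.

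Let $\mu^0$ use $c=0$ at states 1 and 2, and move from 3 to 1. We claim that for $k\le K$, the $k$th policy of standard PI uses $c=k$ at states 1 and 2, and moves from 3 to the state $x$ for which $k+x$ is odd. Its costs are then

$$J_{\mu^k}(x)=b_x(k),\quad x=1,2,\qquad J_{\mu^k}(3)=4K-2k+1 .$$

Assume the claim for some $k<K$. At $x=1,2$, control $k+s$ has gain $8^{-k-s}\big(b_x(k)-b_x(k+s)\big)$. This is nonpositive for $s\le0$, at least $8^{-k-1}$ for $s=1$, and at most $8^{-k-s}(2s+1)<8^{-k-1}$ for $s\ge2$. Moving to 3 has negative gain, so control $k+1$ is selected. At state 3, moving to the other of the states 1 and 2 has gain 1, while waiting has gain at most $(4K+1)/(6K)<1$. This proves the claim for $k+1$.

Thus after $K$ iterations, standard PI has not even halved its initial error of $4K+1$. By contrast, Prop. 2.1 shows that with $\delta_k\equiv1/(16K)$, the error falls below 1 within $O(\log^3K)$ iterations. The policy is then optimal, since all proper policies have integer costs.

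## 2. UPPER BOUNDS - A COUNTING ARGUMENT

In Example 1.1, standard PI passes through policies whose termination times are exponentially larger than that of the optimal policy. We will see that the perturbation excludes such policies, and that the number of iterations depends only polylogarithmically on the termination times that remain.

**Proposition 2.1:** Let the weak SSP conditions hold, let $\{\delta_k\}$ be positive and nonincreasing, and let $D\ge\|V_0-\hat J\|$. Suppose that $\delta_k=\delta$ for $k=\bar k,\ldots,\bar k+K$, where

$$K=\big\lceil3\log_2(2D/\delta)\big\rceil^n .$$

Then:

(a) For some $k$ with $\bar k\le k<\bar k+K$, we have $V_k\le TV_k+2\delta e$.

(b) From this iteration on, all the generated policies are $2\delta$-accurate.

The inequality in (a) can be checked during the computation, so it serves as a stopping test. We prove the proposition with two lemmas. The first is a quantitative form of the properness argument in [BeY16], Section 2.2.

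**Lemma 2.1:** Let the weak SSP conditions hold, and let $\{\delta_k\}$ be positive and nonincreasing. Then all the policies $\mu^k$ are proper, and

$$\hat J\le V_{k+1}\le V_k,\qquad \delta_kN_{\mu^{k+1}}\le V_k-\hat J,\qquad\forall\ k\ge0.$$

**Proof:** Suppose that $\mu^k$ is proper, so that $V_k\ge\hat J$, and write $\mu=\mu^{k+1}$. We have

$$T_\mu V_k+\delta_ke\le T_{\mu^k}V_k+\delta_ke=V_k,\qquad T_\mu\hat J\ge T\hat J=\hat J .$$

Subtracting gives $\delta_ke+P_\mu(V_k-\hat J)\le V_k-\hat J$. By iterating this inequality and using $V_k-\hat J\ge0$, we obtain

$$\delta_k\sum_{j\ge0}P_\mu^je\le V_k-\hat J.$$

Hence $\mu$ is proper and the bound on $N_\mu$ holds. Finally, Eq. (1.1) gives $J_{\mu,\delta_k}\le V_k$, and we have $\hat J\le V_{k+1}\le J_{\mu,\delta_k}$. **Q.E.D.**

The second lemma is the main step. It shows that two iterations which make substantial progress cannot have similar Bellman residuals, once the residuals are suitably normalized.

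**Lemma 2.2:** Let $\mu^0,\ldots,\mu^K$ be proper policies generated by Eq. (1.2) with $\delta_k\equiv\delta\ge0$. Assume that $\|N_{\mu^k}\|\le N$ for $k=1,\ldots,K$, and that $\|V_0-V_K\|\le D$. Then for every $\eta\in(0,D]$, the number of indices $k<K$ with $\|V_k-V_{k+1}\|>\eta$ is less than

$$\big\lceil\log_2(8N^2D/\eta)\big\rceil^n .$$

**Proof:** Denote

$$r_k=V_k-TV_k-\delta e,\qquad d_k=V_k-V_{k+1},\qquad s_k=\|d_k\|,\qquad G_k=G_{\mu^{k+1}}.$$

Since $V_k=T_{\mu^k}V_k+\delta e$, we have $r_k\ge0$. By Eq. (1.1),

$$V_l-V_{k+1}=G_k\,(V_l-T_{\mu^{k+1}}V_l-\delta e)\le G_kr_l$$

for all $l$, with equality for $l=k$. Therefore

$$d_k=G_kr_k\ge r_k\ge0, \tag{2.1}$$

and

$$d_l+d_k\le G_kr_l,\qquad\forall\ l<k. \tag{2.2}$$

Call an index $k$ *large* if $s_k>\eta$. For a large $k$, define

$$y_k(x)=\frac{r_k(x)^2}{s_k},\qquad x=1,\ldots,n.$$

By Eq. (2.1), we have $0\le y_k(x)\le s_k\le D$. Let

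$$\beta=\frac{\eta}{4N^2},\qquad M=\big\lceil\log_2(2D/\beta)\big\rceil .$$

The $M$ intervals $[0,\beta]$ and $(2^{j-1}\beta,2^j\beta]$, $j=1,\ldots,M-1$, cover $[0,D]$. Their products form $M^n$ boxes that cover $[0,D]^n$.

The box $[0,\beta]^n$ contains no $y_k$. Otherwise Eq. (2.1) would give $s_k\le N\|r_k\|\le N\sqrt{s_k\beta}=\frac12\sqrt{s_k\eta}$, which contradicts $s_k>\eta$.

Suppose that $l<k$ are large, and that $y_l$ and $y_k$ lie in the same box. Then $y_l(x)\le\max\{2y_k(x),\beta\}$ for all $x$, so

$$r_l\le\rho\,r_k+\sqrt{s_l\beta}\;e,\qquad\text{where }\ \rho=\sqrt{2s_l/s_k}.$$

We multiply by $G_k$, and use Eqs. (2.1), (2.2) and the inequality $\rho-1\le\rho^2/4$, to obtain

$$d_l\le(\rho-1)d_k+N\sqrt{s_l\beta}\;e\le\frac{s_l}{2s_k}\,d_k+\frac12\sqrt{s_l\eta}\;e .$$

Taking norms gives $s_l\le\frac12s_l+\frac12\sqrt{s_l\eta}$, so $s_l\le\eta$, a contradiction. Hence there are at most $M^n-1$ large indices. **Q.E.D.**

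For $n=1$ and consecutive iterations, Eq. (2.2) reads $r_{k+1}/r_k+G_k/G_{k+1}\le1$. This is the inequality on which Radzik [Rad92] based his analysis of Newton's method for fractional programming. In one dimension it produces a quantity that decreases geometrically. In higher dimensions a component of the residual may rise and fall many times, which is why the proof compares all pairs of iterations.

**Proof of Prop. 2.1:** (a) We have $D\ge\delta$, since $V_0-\hat J\ge\delta_0N_{\mu^0}\ge\delta e$. By Lemma 2.1, we may apply Lemma 2.2 to $\mu^{\bar k},\ldots,\mu^{\bar k+K}$ with $N=D/\delta$ and $\eta=\delta$. Since $8N^2D/\eta=(2D/\delta)^3$, one of these $K$ iterations satisfies $\|d_k\|\le\delta$. By Eq. (2.1), it satisfies $r_k\le\delta e$, which is the desired inequality.

(b) For this $k$ and every proper $\mu$, we have $V_k\le T_\mu V_k+2\delta e$, so $V_k\le J_{\mu,2\delta}$ by Eq. (1.1). For $j\ge k$, Lemma 2.1 gives $J_{\mu^j}\le V_j\le V_k$. **Q.E.D.**

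### 2.1. Rate of Convergence

To obtain convergence to $\hat J$, we hold the perturbation constant over long intervals and square it between them. Let $k_0=0$ and $k_j=2^{(j+3)n}$ for $j\ge1$, and set

$$\delta_k=2^{-2^j},\qquad k_j\le k<k_{j+1}. \tag{2.3}$$

This sequence depends on the problem only through $n$.

**Proposition 2.2: (Convergence Rate of Perturbed PI)** Let the weak SSP conditions hold, let $\{\delta_k\}$ be given by Eq. (2.3), and let $D=\max\{1,\|V_0-\hat J\|\}$. Then:

(a) For all $k\ge\big(32\log_2(2D)\big)^n$, the policy $\mu^k$ is $\epsilon_k$-accurate, where

$$\epsilon_k=2^{\,1-k^{1/n}/32}.$$

(b) Assume either that a proper policy attains $\hat J$, or that the sets

$$\big\{\big(g(x,u),p_{x1}(u),\ldots,p_{xn}(u)\big)\mid u\in U(x)\big\},\qquad x=1,\ldots,n,$$

are semialgebraic. Then there are $C,\gamma>0$ such that $\|J_{\mu^k}-\hat J\|\le C\exp(-\gamma k^{1/n})$ for all $k$.

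**Proof:** (a) Since $k\ge32^n=k_2$, there is $j\ge1$ with $k_{j+1}\le k<k_{j+2}$. Then

$$2^j>k^{1/n}/32\ge\log_2(2D).$$

For $\delta=2^{-2^j}$ we thus have

$$\big\lceil3\log_2(2D/\delta)\big\rceil^n\le(6\cdot2^j)^n<k_j\le k_{j+1}-k_j .$$

Hence Prop. 2.1 applies with $\bar k=k_j$. It shows that $\mu^k$ is $2\delta$-accurate, and $2\delta\le\epsilon_k$.

(b) By part (a), it suffices to show that $\|J^*_\epsilon-\hat J\|=O(\epsilon^\sigma)$ as $\epsilon\downarrow0$, for some $\sigma>0$. If a proper $\hat\mu$ attains $\hat J$, then $0\le J_\epsilon^*-\hat J\le\epsilon N_{\hat\mu}$.

In the semialgebraic case, the Tarski-Seidenberg theorem shows that $T$ is semialgebraic. Hence so is the unique solution $J^*_\epsilon$ of $J=TJ+\epsilon e$, as a function of $\epsilon$. A semialgebraic function of $\epsilon>0$ that tends to 0 with $\epsilon$ is $O(\epsilon^\sigma)$ for some $\sigma>0$ ([BCR98], Ch. 2). **Q.E.D.**

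Part (b) covers problems with no optimal policy, such as Example 2.1 of [BeY16]. In that example the error of value iteration follows the recursion $v\mapsto v-v^2/4$ near zero, so it decreases only like $4/k$.

### 2.2. Discussion: Discounted Problems

When all policies have bounded termination times, Lemma 2.2 applies without a perturbation. This includes problems with discount factor $\alpha$, where we may take $N=1/(1-\alpha)$.

**Proposition 2.3:** Let the weak SSP conditions hold, and assume that every policy $\mu$ is proper with $\|N_\mu\|\le N$. Then standard PI divides the error $\|J_{\mu^k}-\hat J\|$ by at least $2N$ in every $\lceil4\log_2(2N)\rceil^n$ iterations.

**Proof:** Let $D>0$ be the current error. We apply Lemma 2.2 with $\delta=0$ and $\eta=D/(2N^2)$, so that $8N^2D/\eta=(2N)^4$. Within the stated number of iterations we obtain $J_{\mu^k}\le TJ_{\mu^k}+\eta e$. By Eq. (1.1), $J_{\mu^k}\le J_\mu+\eta Ne$ for all $\mu$. The error is then at most $D/(2N)$, and by Eq. (2.1) it does not increase afterwards. **Q.E.D.**

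The problems constructed in the next section terminate with probability at least $1/N$ at every stage. They show that the exponent $n$ is optimal in this proposition as well.

## 3. LOWER BOUNDS FOR ARBITRARY PERTURBATIONS

One might hope to improve on Prop. 2.1 by reducing $\delta_k$ with care, so that the iterates follow the path $\delta\mapsto J^*_\delta$ as in a continuation method. The next proposition shows that this cannot lower the exponent. The problem is fixed before the perturbations are chosen, and they need not be monotone.

**Proposition 3.1:** For every $n\ge1$ and every even $m\ge4$, there exist an $n$-state problem, a policy $\mu^0$, and a scalar $N$ with

$$\log_2N\le5n4^n\,m\log_2m, \tag{3.1}$$

such that:

(a) The weak SSP conditions hold, $g\ge0$, and every control terminates with probability at least $1/N$. Moreover $\hat J=J^*=0$ and $\|J_{\mu^0}\|\le1/(2n)$.

(b) For every sequence $\{\delta_k\}$ of nonnegative scalars, the algorithm (1.2) started at $\mu^0$ satisfies

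$$\|J_{\mu^k}\|\ge\frac1{8n},\qquad\forall\ k<(m/2)^n.$$

As in [Fri09], [Fea10], and [ACD20], we make the algorithm run a counter. Here each digit is stored in a single state, as a *level* in $\{0,\ldots,m\}$. Lower levels are cheaper but much slower, so their gain per stage is small.

A second, continuous component of the control selects a tangent plane to a concave quadratic function. On this component PI acts as Newton's method, and the linearization error drives the counter. The level of state $x$ can decrease only when this error is so small that state $x-1$ must already be at level 0. The resulting drop in cost then creates an error large enough to send state $x-1$ back to level $m$.

### 3.1. Construction of the Problem

Let $\theta=1/(2n)$, $Z=[0,\theta]^n$, and $b=64m^{2n+1}$. Define cost increments $w_x$ and thresholds $\tau_x$ by

$$w_n=\frac{\theta}{2m},\qquad w_{x-1}=\frac{w_x^2}{b},\qquad\qquad\tau_1=\frac{w_1}2,\qquad\tau_x=\frac{\tau_{x-1}^2}{16},\qquad x=2,\ldots,n.$$

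They satisfy

$$\tau_x\le w_y/2,\qquad mw_x+\tau_x<3\theta/4,\qquad\forall\ x,y. \tag{3.2}$$

Define rates by

$$\lambda_x=\frac{\tau_x}{w_x+\tau_x},\qquad a_x(c)=\lambda_x^{\,m-c}\prod_{y<x}\lambda_y^{\,m},\qquad c=0,\ldots,m.$$

All rates lie in $(0,1]$, and

$$a_x(c)\le a_{x-1}(\tilde c),\qquad\forall\ x\ge2\ \text{ and }\ c,\tilde c\in\{0,\ldots,m\}. \tag{3.3}$$

**Definition of the Problem:**

*Controls:* At each state, $u=(c,z)\in\{0,\ldots,m\}\times Z$. We call $c$ the level.

*Transitions:* With probability $1-a_x(c)$ the system stays at $x$. Otherwise it goes to each $y\in\{1,\ldots,n\}$ with probability $\theta-z(y)$, and to $t$ with the remaining probability, which is at least $1/2$.

*Costs:* $g(x,u)=a_x(c)\big(cw_x+\frac12|z|^2\big)$.

*Initial policy:* $\mu^0(x)=(m,0)$ for all $x$.

We set $N=2/a_n(0)$. The gain of $u=(c,z)$ is

$$J(x)-H(x,u,J)=a_x(c)\big(J(x)-cw_x-Q(z,J)\big), \tag{3.4}$$

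where

$$Q(z,J)=\tfrac12|z|^2+(\theta e-z)'J .$$

For $J\ge0$, the function $Q(\cdot,J)$ has a unique minimizer $\bar z$ over $Z$, given by $\bar z(y)=\min\{J(y),\theta\}$. Since $(\theta-\bar z(y))(J(y)-\bar z(y))=0$ for all $y$, the minimal value is $\psi(\bar z)$, where

$$\psi(z)=\theta e'z-\tfrac12|z|^2 .$$

By strong convexity,

$$Q(z,J)-\psi(\bar z)\ge\tfrac12|z-\bar z|^2,\qquad\forall\ z\in Z. \tag{3.5}$$

On $Z$ we have $0\le\psi\le\theta/4$ and $|\nabla\psi|\le1/2$. Hence the functions

$$\phi_x(z)=z(x)-\psi(z)$$

satisfy

$$|\phi_x(z)-\phi_x(\tilde z)|\le2|z-\tilde z|,\qquad\forall\ z,\tilde z\in Z. \tag{3.6}$$

### 3.2. Analysis of the Iterates

Fix any sequence $\delta_k\ge0$. All policies are proper, and $V_k\ge0$. By Eq. (3.4), the generated policies have the form $\mu^k(x)=(c_k(x),z_k)$, where $z_k$ is the same at all states and $z_{k+1}(y)=\min\{V_k(y),\theta\}$. Denote

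$$v_k(x)=V_k(x)-\psi(z_{k+1}).$$

We first consider policy evaluation. The gain of $\mu^k(x)$ at $V_k$ equals $\delta_k$, so Eq. (3.4) gives

$$v_k(x)=c_k(x)w_x+\xi_k(x), \tag{3.7}$$

where

$$\xi_k(x)=Q(z_k,V_k)-\psi(z_{k+1})+\frac{\delta_k}{a_x(c_k(x))}.$$

By Eqs. (3.3) and (3.5),

$$\tfrac12|z_{k+1}-z_k|^2\le\xi_k(1)\le\cdots\le\xi_k(n). \tag{3.8}$$

This is all that we will use about the perturbations.

We next consider policy improvement. The level $c=c_{k+1}(x)$ maximizes $a_x(c)(v_k(x)-cw_x)$. We compare it with its neighbors, using $a_x(c-1)=\lambda_xa_x(c)$ and $\lambda_xw_x/(1-\lambda_x)=\tau_x$. This yields $v_k(x)\ge cw_x+\tau_x$ if $c>0$, and $v_k(x)\le(c+1)w_x+\tau_x$ if $c<m$.

Moreover $\phi_x(z_{k+1})\le v_k(x)$. If this inequality is strict, then $z_{k+1}(x)=\theta$, so $\phi_x(z_{k+1})\ge3\theta/4>mw_x+\tau_x$. Combining these facts, we obtain

$$c_{k+1}(x)>0\quad\Rightarrow\quad\phi_x(z_{k+1})\ge c_{k+1}(x)w_x+\tau_x, \tag{3.9}$$

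$$c_{k+1}(x)<m\quad\Rightarrow\quad\phi_x(z_{k+1})=v_k(x)\le\big(c_{k+1}(x)+1\big)w_x+\tau_x. \tag{3.10}$$

We say that state $x$ *descends at iteration $k$* if $c_{k+1}(x)<c_k(x)$. The following lemma gives the rules of the counter.

**Lemma 3.1:**

(a) If $x$ descends at iteration $k$, then $c_{k+1}(x)=c_k(x)-1$ and

$$0\le\phi_x(z_{k+1})-c_k(x)w_x=\xi_k(x)\le\tau_x .$$

(b) If $x\ge2$ descends at iteration $k\ge1$, then $c_k(x-1)=0$.

(c) If $\frac12|z_{k+1}-z_k|^2\ge2mw_x$, then $c_{k+1}(x)=m$.

**Proof:** (a) We have $c_{k+1}(x)<m$, so Eqs. (3.7) and (3.10) give

$$\phi_x(z_{k+1})=c_k(x)w_x+\xi_k(x)\le\big(c_{k+1}(x)+1\big)w_x+\tau_x .$$

The assertions follow, since $\xi_k(x)\ge0$ and $\tau_x<w_x$.

(b) By part (a) and Eq. (3.8), we have $\xi_k(x-1)\le\tau_x$ and $|z_{k+1}-z_k|\le\sqrt{2\tau_x}$. Using Eqs. (3.6) and (3.7),

$$\begin{aligned}\phi_{x-1}(z_k)&\le\phi_{x-1}(z_{k+1})+2\sqrt{2\tau_x}\\&\le c_k(x-1)w_{x-1}+\tau_x+2\sqrt{2\tau_x}\\&<c_k(x-1)w_{x-1}+4\sqrt{\tau_x}.\end{aligned}$$

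Since $4\sqrt{\tau_x}=\tau_{x-1}$, this contradicts Eq. (3.9), applied at iteration $k-1$, unless $c_k(x-1)=0$.

(c) If $c_{k+1}(x)<m$, then Eqs. (3.7), (3.8), and (3.10) give

$$\tfrac12|z_{k+1}-z_k|^2\le v_k(x)\le mw_x+\tau_x<2mw_x .$$

**Q.E.D.**

A descent need not produce an immediate drop in $V_k$, because a suitable choice of perturbations can spread the drop over many iterations. The factor $m^{2n}$ in $b$ ensures that spreading it thinly enough to avoid a reset takes longer than running the counter.

**Lemma 3.2:** Let $i<j$ and $1\le s\le m$. If $c_i(x)=m$ and $c_j(x)\le m-s$, then

$$j-i\ge(s-1)(m-1)^{x-1}.$$

**Proof:** We use induction on $x$. For $h=1,\ldots,s$, let $i_h$ be the first $k\ge i$ with $c_{k+1}(x)\le m-h$. By Lemma 3.1(a), state $x$ descends from level $m-h+1$ at iteration $i_h$, and

$$i\le i_1<\cdots<i_s<j.$$

It suffices to show that $i_{h+1}-i_h\ge(m-1)^{x-1}$ for each $h<s$. This is clear for $x=1$.

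Let $x\ge2$, and write $k=i_h$ and $\bar k=i_{h+1}$. We may assume that $\bar k-k\le m^n$, since otherwise there is nothing to prove. By Lemma 3.1(a) and Eq. (3.2),

$$\phi_x(z_{k+1})-\phi_x(z_{\bar k+1})\ge w_x-\tau_x\ge w_x/2 .$$

By Eq. (3.6), $|z_{k+1}-z_{\bar k+1}|\ge w_x/4$. Hence some $l$ with $k<l\le\bar k$ satisfies $|z_{l+1}-z_l|\ge w_x/(4m^n)$, so that

$$\tfrac12|z_{l+1}-z_l|^2\ge\frac{w_x^2}{32m^{2n}}=2mw_{x-1}.$$

The right-hand side exceeds $\tau_x$, whereas $\xi_{\bar k}(x)\le\tau_x$ by Lemma 3.1(a). Thus Eq. (3.8) implies that $l<\bar k$.

Now Lemma 3.1(c) gives $c_{l+1}(x-1)=m$, and Lemma 3.1(b) gives $c_{\bar k}(x-1)=0$. In particular $l+1<\bar k$. The induction hypothesis with $s=m$ yields $\bar k-(l+1)\ge(m-1)^{x-1}$, as required. **Q.E.D.**

**Proof of Prop. 3.1:** (a) The control sets are compact, the data are continuous, and each control terminates with probability at least $a_n(0)/2=1/N$. The costs are nonnegative and vanish at the control $(0,0)$, so $\hat J=J^*=0$. By Eq. (3.4),

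$$J_{\mu^0}(x)=mw_x+\theta e'J_{\mu^0}\le\tfrac12\theta+\tfrac12\|J_{\mu^0}\|,$$

so $\|J_{\mu^0}\|\le\theta$.

(b) We apply Lemma 3.2 with $x=n$, $i=0$, and $s=m/2+1$. It shows that $c_k(n)\ge m/2$ for all $k<(m/2)(m-1)^{n-1}$, and hence for all $k<(m/2)^n$. For these $k$, Eq. (3.4) gives

$$J_{\mu^k}(n)=c_k(n)w_n+Q(z_k,J_{\mu^k})\ge\frac{mw_n}2=\frac1{8n}.$$

It remains to verify Eq. (3.1). The recursions defining $w_x$ and $\tau_x$ give

$$\frac{w_1}b=\Big(\frac{w_n}b\Big)^{2^{n-1}},\qquad\lambda_x\ge\frac{\tau_x}{16}=\Big(\frac{w_1}{32}\Big)^{2^{x-1}}\ge\Big(\frac{w_1}{b}\Big)^{2^{x-1}}.$$

Also $b/w_n=256\,n\,m^{2n+2}\le m^{9n}$. Therefore

$$\log_2N=1+m\sum_{x=1}^n\log_2\frac1{\lambda_x}\le1+m\cdot\frac{4^n}2\cdot9n\log_2m\le5n4^n\,m\log_2m .$$

**Q.E.D.**

### 3.3. The Worst-Case Number of Iterations

We can now state the results (a)-(c) of the introduction precisely.

**Proposition 3.2:** Fix $n$, let $\epsilon\in(0,1/30]$, and denote $L=\log_2(1/\epsilon)$. Consider the $n$-state problems that satisfy the weak SSP conditions, with proper initial policies such that $J_{\mu^0,\epsilon}\le\hat J+e$.

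(a) With $\delta_k\equiv\epsilon/2$, on every such problem $\mu^k$ is $\epsilon$-accurate for all $k\ge\lceil3L+6\rceil^n$.

(b) For all sufficiently small $\epsilon$, there is such a problem on which, for every sequence $\delta_k\ge0$, no policy $\mu^k$ with

$$k<\left(\frac{L}{40\,n\,4^n\log_2L}\right)^n$$

is $\epsilon$-accurate.

(c) With $\delta_k\equiv0$, the policy $\mu^k$ is $\epsilon$-accurate for all $k\ge1/\epsilon$, provided the generated policies are proper. If $n\ge3$, there is such a problem on which they are proper, but no $\mu^k$ with $k\le1/(30\epsilon)$ is $\epsilon$-accurate.

**Proof:** (a) Apply Prop. 2.1 with $D=1$ and $\bar k=0$.

(b) We use Prop. 3.1 with $m$ equal to the largest even integer not exceeding $L/(10n4^n\log_2L)$. For small $\epsilon$, this integer is at least 4 and at least half of that bound. By Eq. (3.1), $\log_2N\le L/2$, so $\epsilon N\le\sqrt\epsilon<1/(8n)$ for small $\epsilon$. Since $N_\mu\le Ne$ for all $\mu$, it follows that $J_{\mu^0,\epsilon}\le e$ and $\|J_\epsilon^*\|<1/(8n)$. The result now follows from Prop. 3.1(b).

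(c) By Eq. (2.1), $J_{\mu^{k+1}}\le TJ_{\mu^k}$. Hence for every proper $\mu$ and $k\ge1$,

$$J_{\mu^k}\le T_\mu^kJ_{\mu^0}=J_\mu+P_\mu^k(J_{\mu^0}-J_\mu)\le J_\mu+P_\mu^ke\le J_\mu+\frac1kN_\mu,$$

where the last step holds because $P_\mu^je$ is nonincreasing in $j$.

For the lower bound, take Example 1.1 with $K=\lfloor1/(30\epsilon)\rfloor$, divide all costs by $10K$, and add $n-3$ states that terminate at once at no cost. Then $\|J_{\mu^0}-\hat J\|\le1/2$ and $\|N_{\mu^0}\|\le2$, so the normalization holds. For $k\le K$ we have

$$J_{\mu^k}(3)>1/5\ge6K\epsilon\ge J^*_\epsilon(3).$$

**Q.E.D.**

### 3.4. The Case of Finitely Many Controls

We finally let $n$ grow, and show that no choice of perturbations makes the algorithm polynomial in the numbers of states and controls. We use the result of [HDJ12], which builds on [Fea10]: there are discounted problems with $n$ states and polynomially many controls on which standard PI takes $2^{\Omega(n)}$ iterations.

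**Proposition 3.3:** There are SSP problems with $n+1$ states, polynomially many controls, $g\equiv1$, and only proper policies, on which the algorithm (1.2) takes $2^{\Omega(n)}$ iterations to find an optimal policy, for every sequence $\delta_k\ge0$.

**Proof:** View a problem of [HDJ12] as an SSP problem with $p_{xt}(u)=2\kappa>0$ for all $(x,u)$, and scale its costs so that $|g|\le1$. Add a state 0, which terminates with probability $\kappa$ and otherwise stays at 0. Replace the termination probability at each original pair $(x,u)$ by $\kappa(1-g(x,u))$, and direct the remaining probability $\kappa(1+g(x,u))$ to state 0. Finally, set all one-stage costs to 1.

Let a tilde refer to the new problem. If $\tilde J(0)=1/\kappa$ and $\tilde J(x)=1/\kappa+J(x)$ for $x\ge1$, direct substitution gives

$$\tilde H(x,u,\tilde J)=1/\kappa+H(x,u,J),\qquad x=1,\ldots,n.$$

Hence $\tilde J_\mu(x)=1/\kappa+J_\mu(x)$ for $x\ge1$, and standard PI generates the same policies in both problems.

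Since the new costs are all 1, we have $\tilde J_{\mu,\delta}=(1+\delta)\tilde J_\mu$. For the same reason, multiplying $\tilde J$ by a positive scalar does not change the minimizers of $\tilde H(x,\cdot,\tilde J)$. The perturbations therefore have no effect on the generated policies. **Q.E.D.**

## 4. CONCLUDING REMARKS

We have determined the exponent of $\log(1/\epsilon)$ in the worst-case complexity of perturbed PI, but not the exact order. For fixed $n$, the bounds of Prop. 3.2(a) and (b) differ by a factor of order $(\log\log(1/\epsilon))^n$, and their constants are far apart when $n$ is large. The bounds count iterations with exact evaluation and exact minimization, and we have not studied the effect of errors in these operations.

The lower bound uses the fact that the same perturbation is applied at every state, through the ordering in Eq. (3.8). It does not cover state-dependent perturbations $\delta_k(x)\ge0$, which can hold some components of $V_k$ fixed while others settle. We do not know whether such perturbations can be chosen so that the number of iterations is polynomial in both $n$ and $\log(1/\epsilon)$.
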